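# Certified Levels for Stochastic Polyak Methods: Global Lower Bounds at an Additive Cost of Nearly n + d

Claude

*Autonomous unpublished manuscript*

***Abstract*—Level-adjusted Polyak methods such as AccSPS minimize an average of $n$ convex losses on $\mathbb R^d$ while raising a lower bound, the level, toward the unknown optimal loss. No rate is available for these levels, and we show that they can stall on a two-dimensional quadratic. We give a parameter-free randomized method whose levels are valid on every run. It closes the gap between loss and level to $\epsilon$ with $\tilde O(n+d+\epsilon^{-2})$ component queries for Lipschitz losses, $\tilde O(n+d+\sqrt{n/\epsilon})$ for smooth losses, and $\tilde O(n+d+\sqrt{n\kappa})$ for smooth strongly convex problems with condition number $\kappa$. Any finite level requires $\Omega(n+d)$ queries, and $nd$ queries if only full gradients are used. The last upper bound is optimal up to logarithms for $\kappa\le nd/\ln(nd)$. We also prove that at high accuracy, for all $n$ and $d$, one run of any randomized optimizer followed by $\tilde O(n+d)$ queries yields an error-free global certificate with constant probability.**

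***Note to Practitioners*—A small gradient proves little about the remaining error unless one knows a radius or a curvature bound. The stopping test developed here needs neither. It consists of weights under which the observed gradients cancel exactly, and it can be checked independently of the solver. Our guarantees count oracle calls. The method stores past gradients and solves a linear program, and its constants have not been tuned.**

***Index Terms*—Stochastic Polyak stepsize, level adjustment, finite sums, accuracy certificates, oracle complexity.**

## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i:\mathbb R^d\to\mathbb R$ is convex. The optimal value is $f^\star$ and the solution set is $\mathcal X^\star$. Interpolation is not assumed.

A *query* $(i,x)$ returns $f_i(x)$ and a subgradient $g$, and hence the *tangent* $f_i(x)+\langle g,\cdot-x\rangle$. A *pass* queries all $n$ losses at one point. We write $B$ for the Euclidean unit ball. Our aim is to find a point together with a proof that it is $\epsilon$-optimal, where the proof uses only convexity and the answers received.

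### A. Background and literature review

**Updating directions.** Variance reduction [3] and acceleration [4], [5] give $\tilde O(n+\sqrt{n/\epsilon})$ queries for smooth losses, which is optimal in high dimension [6]. The methods of [7] adapt to Hölder smoothness when a diameter is known. These results bound the expected error and do not supply a lower bound on $f^\star$.

**Stepsizes.** Polyak's rule [8] uses $f^\star$. Its stochastic versions [9]–[11] use lower bounds on the individual losses, and [12] starts from a lower bound on $f^\star$. More recently, [13] avoids $f^\star$ through a primal-dual reformulation, and [14] adapts to unknown growth and smoothness. By Theorem III.5, no method in our query model can deliver a valid finite level within a dimension-free budget.

**Previous work on lower bounds for $f^\star$.** Level methods [15], [16] and the certificates of [17] bound the minimum over a given compact set. Dual coordinate methods [18]–[20] obtain a duality gap from a known strongly convex term. Exact dual certificates for a single polyhedron given by an oracle are constructed in [21]. Applying a cutting-plane method to (1) costs a pass per cut, or $\tilde O(nd)$ queries in total. Dong et al. [22] reduce this when each loss depends on few coordinates.

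**Level adjustment without a radius.** The closest work is AccSPS, by Qin, Liu, Bragin and Yu [1], which builds on [2]. It raises its level when a system of linear inequalities on $\mathbb R^d$ becomes infeasible. With $f^\star$ known, its rate is $O(1/\sqrt k)$ [1, Thm. III.3]. With $f^\star$ unknown, the main bound [1, Thm. III.6] contains the error of the level, for which no rate is given. We know of no earlier bound for levels on $\mathbb R^d$ in which $n$ and $d$ enter additively.

### B. Main contributions

- Section II presents a method whose only input is a starting point. Its central step uses $O(n+d)$ queries to turn an almost horizontal minorant of $f$ into an exactly horizontal one.
- Section III gives explicit rates for both the loss and the level, for every Hölder exponent (Theorem III.3). It shows that error-free certification and bounded-error optimization are equivalent at high accuracy (Theorem III.4), and it gives lower bounds (Theorem III.5).
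- Section IV shows that the level error in [1, Thm. III.6] need not vanish, so a change of method is needed.

## II. Stochastic Polyak steps with certified level adjustment

We first define the level, then describe two subroutines and the complete algorithm. The subroutines depend on integers $p\ge8$ and $T\ge1$. Throughout, $P=2^p$.

### A. Aggregates and levels

**Definition II.1.** An *aggregate* is an affine function $a=\frac1n\sum_i a_i$, where each $a_i$ is a convex combination of the tangents of $f_i$ received so far. The *level* is

$$\hat f=\max\{a(0): a\text{ is an aggregate and }\nabla a=0\},\tag{2}$$

with $\hat f=-\infty$ if there is no such aggregate. The *record* $\bar f$ is the least value of $f$ at a point where every loss has been queried.

Aggregates form a convex set of minorants of $f$. Therefore

$$\hat f\le f^\star\le\bar f\tag{3}$$

at all times and for every outcome of the random choices.

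Let $m_i$ be the maximum of the received tangents of $f_i$. By linear programming duality, $\hat f=\inf_x\frac1n\sum_i m_i(x)$. The $m_i$ are themselves convex losses consistent with all the answers. Hence no rule that is valid on every run for all convex losses can announce a level above $\hat f$.

### B. Accelerated stochastic Polyak steps

The routine $\mathrm{Solve}(w,c,s,R)$ has a center $w$, a tilt $c$, a tolerance $s$ and a trial radius $R$. It works with the tilted losses $h_i=f_i-\langle c,\cdot-w\rangle$ and their average $h$.

Let $A_0=0$, and define $\alpha_t>0$ by $A_t=A_{t-1}+\alpha_t=\alpha_t^2$. Then $A_T\ge T^2/4$. Put $\lambda=sA_T/R^2$.

An *attempt at $y$* begins with a pass at $y$, which initializes $b_i$ as a tangent of $h_i$. It maintains

$$b=\frac1n\sum_i b_i,\qquad x=y-\nabla b/\lambda .$$

Each step draws $i$ uniformly, obtains a tangent $\ell$ of $h_i$ at $x$, and applies the Polyak-type update

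$$b_i\leftarrow b_i+\eta(\ell-b_i),\qquad 
\eta=\min\Big\{1,\ n\lambda\,\frac{h_i(x)-b_i(x)}{\|\nabla\ell-\nabla b_i\|^2}\Big\}.\tag{4}$$

We take $\eta=1$ if the denominator vanishes. The attempt makes $4np+J$ steps, with $J$ uniform on $\{0,\dots,4n-1\}$, and then makes a pass at $x$. It is *accepted* if $h(x)-b(x)\le s/T$.

Starting from $x_0=z_0=w$, Solve does the following for $t=1,\dots,T$.

1. Set $y_t=(A_{t-1}x_{t-1}+\alpha_tz_{t-1})/A_t$.
2. Make up to $p$ independent attempts at $y_t$. Let $(x_t,b^t)$ be the first accepted pair, and report failure if there is none.
3. Set $z_t=z_{t-1}-\alpha_t\nabla b^t/\lambda$.

It returns $x_T$ and the aggregate $a=A_T^{-1}\sum_t\alpha_tb^t+\langle c,\cdot-w\rangle$. Its cost is $O(nTp^2)$ queries.

This routine is assembled from known parts. Update (4) is a block Frank–Wolfe step [19], analyzed as in [18]. The outer loop is an accelerated proximal scheme [20], [23], and Hölder smoothness is handled as in [24].

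### C. Level adjustment by spanning

Solve can make the slope of an aggregate small, but (2) requires it to vanish. The routine $\mathrm{Span}(w)$ collects tangents that can cancel any sufficiently small residual.

Make a pass at $w$, obtaining tangents $\ell_i^0$ with slopes $g_i$. Set $S=P^{-16}I$. For $i=1,\dots,n$ in turn, repeat the following test.

1. Draw $v$ uniformly from the unit sphere. Query $f_i$ at $w\pm u$, where $u=P^3S^{-1/2}v$, and let $g^\pm$ be the slopes returned.
2. If one of the vectors $q=g^\pm-g_i$ satisfies $\|S^{-1/2}q\|>P$, store one such vector and its tangent, and set $S\leftarrow S+qq^\top$. Otherwise move to the next $i$.

The routine stops early if $22d$ vectors have been stored, so it always uses $O(n+d)$ queries.

Denote the stored vectors, tangents and indices by $q_j$, $\ell_j$ and $i_j$. For $t=(t_j)$ with $|t_j|\le1$, define the aggregate

$$a^t=\frac1n\Big[\sum_i\ell_i^0+\sum_j\frac{1+t_j}{44d}\,(\ell_j-\ell^0_{i_j})\Big].\tag{5}$$

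Span returns the *target slope* $c_0=-P^{-26}\nabla a^0$. The determinant argument used to analyze it is familiar from barycentric spanners [25].

### D. The complete algorithm

Since (3) never fails, wrong guesses of the parameters cost only queries.

**Algorithm 1** Stochastic Polyak method with certified levels

1. **Input:** $x^0$.
2. For all pairs $(p,T)$ of powers of two with $p\ge8$, in order of nondecreasing $Tp^5$, execute lines 3–7.
3. Set $w=x^0$, make a pass there, and let $\mathcal G=\{2^j:j\in\mathbb Z,\ |j|\le p\}$.
4. Repeat $p$ times: run $\mathrm{Solve}(w,0,s,R)$ for all $(s,R)\in\mathcal G^2$, then replace $w$ by the best of $w$ and the returned points.
5. Set $c_0=\mathrm{Span}(w)$.
6. For each $(s,R)\in\mathcal G^2$, set $c_1=2(1-P^{-38})c_0$. For $k=1,\dots,38p$, obtain $a_k$ from $\mathrm{Solve}(w,c_k,s,R)$ and set $c_{k+1}=2(c_k-\nabla a_k)$.
7. Recompute $\hat f$ and $\bar f$.

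A failed call is ignored in line 4 and ends the loop over $k$ in line 6. One pair $(p,T)$ costs $O(d+nTp^5)$ queries.

## III. Convergence analysis

We state the rate of Algorithm 1, then a reduction that applies to any optimizer, and finally the lower bounds.

**Assumption III.1.** The set $\mathcal X^\star$ is nonempty and bounded.

Under this assumption, $D(s)=\operatorname{diam}\{x:f(x)\le f^\star+s\}$ is finite for every $s>0$. Put $R_0=\operatorname{dist}(x^0,\mathcal X^\star)$.

**Assumption III.2.** There are $\nu\in[0,1]$ and $H>0$ such that $\|g-g'\|\le H\|x-x'\|^\nu$ whenever $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$. Here $0^0=1$.

These assumptions differ from those of [1], which bounds the directions along the trajectory and allows $\mathcal X^\star$ to be unbounded. They hold for the regularized convex problems tested there. Neither is needed for (3).

For $\Delta\ge\epsilon>0$, define

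$$\kappa=H\max\Big\{\frac{R_0^{1+\nu}}{\Delta},\ \sup_{\epsilon\le s\le\Delta}\frac{D(s)^{1+\nu}}{s}\Big\}.\tag{6}$$

Given $\delta\in(0,1)$, let $\Gamma\ge2$ be an upper bound on
$$n,\ d,\ 1/\delta,\ H,\ 1/\epsilon,\ \Delta,\ R_0,\ D(\Delta),\ 1/D(\epsilon),$$
and on the norms of the subgradients of the $f_i$ at $x^0$. It appears only inside logarithms.

**Theorem III.3.** *Let Assumptions III.1 and III.2 hold. For every $\Delta\ge\epsilon>0$, with probability at least $1-\delta$, Algorithm 1 attains $\bar f-\hat f\le\epsilon$ within*

$$O\Big(d\log^2\Gamma+\big(n+n^{\frac{2\nu}{1+3\nu}}\kappa^{\frac2{1+3\nu}}\big)\log^7\Gamma\Big)\tag{7}$$

*queries. The implied constant is absolute.*

The proof is in Appendix A-A to A-C. With $R=R_0+D(\epsilon)$, the main cases are as follows.

| Losses | Choice of $\Delta$ | Queries until $\bar f-\hat f\le\epsilon$ |
|---|---|---|
| $G$-Lipschitz | $\epsilon$ | $\tilde O(n+d+G^2R^2/\epsilon^2)$ |
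| $L$-smooth | $\epsilon$ | $\tilde O(n+d+\sqrt{nLR^2/\epsilon})$ |
| $L$-smooth, with $f$ $\mu$-strongly convex | $\max\{\epsilon,\mu R_0^2\}$ | $\tilde O(n+d+\sqrt{nL/\mu})$ |

The first row has the dependence on $\epsilon$ that [1] obtains when $f^\star$ is known. The other two improve on it.

At very high accuracy, other optimizers can be faster than Solve. The next result shows that any of them can be made to certify its answer. For 1-Lipschitz convex losses, define two complexities.

- $\mathrm{Opt}(n,d,\epsilon)$ is the least query budget with which a randomized method finds an $\epsilon$-minimizer over $B$ with probability at least $2/3$.
- $\mathrm{Cert}(n,d,\epsilon)$ is the least worst-case expected number of queries needed to attain $\bar f-\hat f\le\epsilon$, over instances with $\{f\le f^\star+\epsilon\}\subseteq B$. The certificate (2) itself makes no use of this inclusion.

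**Theorem III.4.** *There is an absolute constant $C$ such that, for all $n$, $d$ and $0<\epsilon\le1/6$,*

$$\tfrac13\,\mathrm{Opt}(n,d,6\epsilon)\le\mathrm{Cert}(n,d,\epsilon)\le2\,\mathrm{Opt}\Big(n,d,\big(\tfrac{\epsilon}{nd}\big)^{C}\Big)+C(n+d)\log^2\tfrac{nd}{\epsilon}.\tag{8}$$

*More precisely, one run of the optimizer and $O((n+d)\log^2(nd/\epsilon))$ further queries give $\bar f-\hat f\le\epsilon$ with probability at least $1/2$.*

The proof is in Appendix A-D. The optimizer is run on slightly shifted and tilted losses, and only its output point is used. This is not immediate, because at a kink even an exact minimizer does not reveal which subgradients cancel.

**Theorem III.5.** *Fix any randomized method.*

*(a) There is an instance on which, almost surely, $\hat f=-\infty$ until every loss and at least $d$ distinct points have been queried. It satisfies both assumptions for every $\nu$, with $\kappa=O(1)$ at $\epsilon=\Delta=1$.*

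*(b) Let $n\ge8$ and $512n\le K\le8nd/\ln(nd)$. There are a smooth strongly convex instance with condition number at most $K$, and values $\epsilon,\Delta$ with $\kappa\le K$ for $\nu=1$, such that attaining $\bar f-f^\star\le\epsilon$ takes $\Omega(\sqrt{nK})$ queries with probability at least $2/3$.*

The proof is in Appendix A-E. By (a), every method needs $\max\{n,d\}$ queries, and a method that only makes passes needs $nd$. Thus, once $\kappa$ exceeds an absolute constant, (7) is optimal up to logarithms in two ranges:

- for every $\nu$, whenever the term containing $\kappa$ is $O(n+d)$;
- for $\nu=1$, whenever $\kappa\le nd/\ln(nd)$.

## IV. Stalled levels: illustrative example

Consider Algorithm 1 of [1], with any parameters $0<\gamma<\bar\gamma<2$ and any stepsize cap $U>0$. Take $n=1$, so that its approximate values and gradients are exact. Let

$$f(x)=\frac5{\gamma U}+\frac{x_1^2}{U}+\frac{x_2^2}{4U},\qquad x^0=(1,1).$$

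The initial level is $0$. We claim that it never changes and that $x^k=((-1)^k,2^{-k})$.

At these points $\|\nabla f\|^2\le5/U^2$. Hence $\gamma f/\|\nabla f\|^2\ge U$, the stepsize equals $U$, and the next iterate has the stated form. Every gradient encountered has a positive second coordinate. Each finite detection system [1, Eq. (7)] is therefore satisfied by $(0,-t)$ for large $t$, so no adjustment occurs.

Consequently $f(x^k)-f^\star\ge1/U$ for all $k$. Yet $f$ is smooth and strongly convex, the gradients along the run are bounded, and Condition III.2 of [1] holds vacuously. So [1, Lemma III.5], which asserts infinitely many adjustments, fails as stated. The argument behind it [2, Lemma 2.5] passes from feasibility of every finite system to a common feasible point, a step that can fail without compactness.

The observed gradients here never surround the origin. Lines 5 and 6 of Algorithm 1 are designed to produce gradients that do.

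## V. Conclusion

Valid levels on all of $\mathbb R^d$ can be obtained at accelerated finite-sum rates, without tuning, for an additive cost of $\tilde O(n+d)$ queries. This cost is necessary up to logarithms. At high accuracy, the same additive cost turns any randomized optimizer into an error-free one. We have not optimized the logarithms, and we do not claim that (7) is tight outside the two ranges above. Unbounded solution sets and low-memory certificates remain open.

## Appendix A. Proofs of Main Theorems

We use the standard bound $\Pr(|\langle e,v\rangle|\le t)\le t\sqrt d$, valid for a fixed unit vector $e$ and a uniform unit vector $v$ in a space of dimension at most $d$. Tangents of tilted or shifted losses are identified with the corresponding tangents of the $f_i$.

### A. Analysis of Solve

**Lemma A.1.** *Let Assumption III.2 hold, and let $h=f-\langle c,\cdot-w\rangle$ attain its minimum $h^\star$ at a point $x_c$ with $\|x_c-w\|\le R$. Put $\chi=HR^{1+\nu}/s$, and suppose that*

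$$nT^{\frac{1+3\nu}{1+\nu}}\ge24\chi^{\frac2{1+\nu}},\qquad P\ge48\chi^2.\tag{9}$$

*With probability at least $1-T/P$, Solve returns $x_T$ and $a$ satisfying*

$$h(x_T)\le h^\star+\tfrac32s,\qquad a(w)\ge h^\star-s,\qquad\|\nabla a-c\|\le3s/R.\tag{10}$$

*Proof.* **One step.** Let $\zeta=s/(6T)$ and $L=H^{2/(1+\nu)}\zeta^{-(1-\nu)/(1+\nu)}$. The weighted arithmetic–geometric mean inequality gives $Hr^{1+\nu}/(1+\nu)\le Lr^2/2+\zeta$ for $r\ge0$. Hence, for any tangent $\ell$ of $h_i$ at $x$,
$$h_i(z)\le\ell(z)+\tfrac L2\|z-x\|^2+\zeta .$$
Also $n\lambda\ge L$, by (9) and $\lambda\ge sT^2/(4R^2)$.

Write $\gamma_i=h_i(x)-b_i(x)$ and $e=\nabla\ell-\nabla b_i$. Evaluating $h_i-b_i\ge0$ at $x-e/L$ gives
$$\|e\|^2\le2L(\gamma_i+\zeta).\tag{11}$$

Let $V=b(y)-\|\nabla b\|^2/(2\lambda)$. This is the minimum of $b+\frac\lambda2\|\cdot-y\|^2$, attained at $x$. Let $V^\star$ be the minimum of $h+\frac\lambda2\|\cdot-y\|^2$, and let $\gamma=h(x)-b(x)$. Then $0\le V^\star-V\le\gamma$.

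Update (4) changes $V$ by
$$\frac{\eta\gamma_i}n-\frac{\eta^2\|e\|^2}{2n^2\lambda},$$
and its stepsize maximizes this expression over $[0,1]$. Comparing with $\eta=1/2$ and using (11), we obtain
$$\mathbb E_i[V^+-V]\ge\frac{\gamma-\zeta}{4n}\ge\frac{V^\star-V-\zeta}{4n}.\tag{12}$$

**One attempt.** Suppose $\|y-x_c\|\le2R$. Initially $\nabla b\in\partial h(y)$, while $0\in\partial h(x_c)$, so $\|\nabla b\|\le H(2R)^\nu$. Thus at the start
$$V^\star-V\le h(y)-V=\frac{\|\nabla b\|^2}{2\lambda}\le48\chi^2\zeta\le P\zeta .$$
By (12), $\mathbb E[V^\star-V]\le2\zeta$ after $4np$ steps. Summing the first inequality of (12) over the next $4n$ steps gives $\mathbb E\gamma\le3\zeta$ at the random stopping step. By Markov's inequality, the attempt is accepted with probability at least $1/2$. All $p$ attempts fail with probability at most $1/P$.

**Outer loop.** Put $\psi_t=\sum_{j\le t}\alpha_jb^j+\frac\lambda2\|\cdot-w\|^2$, whose minimizer is $z_t$. As long as no failure has occurred, we claim that
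$$\min\psi_t\ge A_t\big(h(x_t)-ts/T\big).\tag{13}$$
This holds for $t=0$. For the induction step, use $h\ge b^t$ and $\alpha_t^2=A_t$:
$$\begin{aligned}
\min\psi_t&=\min\psi_{t-1}+\alpha_tb^t(z_{t-1})-\tfrac{A_t}{2\lambda}\|\nabla b^t\|^2\\
&\ge A_t\Big(b^t(y_t)-\tfrac1{2\lambda}\|\nabla b^t\|^2-(t-1)s/T\Big)\\
&\ge A_t\big(b^t(x_t)-(t-1)s/T\big).
\end{aligned}$$
The acceptance test now gives (13).

Since $\psi_t(x_c)\le A_th^\star+\lambda R^2/2$, inequality (13) implies
$$\|z_t-x_c\|^2\le R^2+2A_ts/\lambda\le3R^2 .$$
Moreover $x_t=(A_{t-1}x_{t-1}+\alpha_tz_t)/A_t$. Each $y_{t+1}$ is therefore a convex combination of $z_0,\dots,z_t$, and lies within $2R$ of $x_c$. So the bound for one attempt applies at every iteration, and Solve fails with probability at most $T/P$.

Finally, let $\bar b=a-\langle c,\cdot-w\rangle\le h$. Dividing (13) by $A_T$ yields
$$h(x_T)-s\le\min_z\Big\{\bar b(z)+\frac s{2R^2}\|z-w\|^2\Big\}=a(w)-\frac{R^2}{2s}\|\nabla\bar b\|^2 .$$
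Taking $z=x_c$ gives the first claim in (10), and $h(x_T)\ge h^\star$ gives the second. For the third, note that $a(w)\le h^\star+R\|\nabla\bar b\|$. The number $\varrho=R\|\nabla\bar b\|/s$ then satisfies $\varrho^2/2\le\varrho+1$, so $\varrho<3$. ∎

### B. Analysis of Span

**Lemma A.2.** *Let $n,d\le P$. Suppose that:*

*(i) every $g\in\partial f_i(x)$ satisfies $\|g\|\le P(1+\|x-w\|)$;*

*(ii) every vector of norm at most $1/P$ is a subgradient of $f$ at some point of $w+PB$.*

*Then $\|c_0\|\le P^{-13}$. Moreover, with probability at least $1-P^{-2}$, any aggregate $a$ obtained afterwards with $\|\nabla a-c_0\|\le P^{-37}$ ensures*

$$\hat f\ge\min\{a(w),f(w)\}-P^{-2}.\tag{14}$$

*Proof.* Always $\|u\|\le P^{11}$, so (i) gives $\|q_j\|\le P^{13}$. It follows that $\|\nabla a^0\|\le P^{13}$, which bounds $c_0$. By convexity, $\ell_j(w)\ge f_{i_j}(w)-P^{11}\|q_j\|$. Hence
$$a^t(w)\ge f(w)-P^{24}.\tag{15}$$

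**The early stop never occurs.** Each stored vector multiplies $\det S$ by more than $P^2$. After $22d$ of them, bounding the determinant by the trace would give
$$P^{44d}\le\det(P^{16}S)\le(1+22P^{42})^d,$$
which is false. So all losses are processed, in at most $23P$ tests.

**No loss is left too early.** Consider a test on $f_i$. Take $x\in w+PB$ and $g\in\partial f_i(x)$, and put $q^\ast=g-g_i$. Then $\|q^\ast\|\le3P^2$. The subgradient inequalities at $x$, $w$ and $w\pm u$ give
$$\langle q^\ast,\pm u\rangle-3P^3\le f_i(w\pm u)-\ell_i^0(w\pm u)\le\langle g^\pm-g_i,\pm u\rangle .$$
If the test moves on to the next loss, the right side is at most $P^4$ for both signs. In that case $|\langle S^{-1/2}q^\ast,v\rangle|\le2P$.

Suppose that, before $v$ is drawn, some such $q^\ast$ has $\|S^{-1/2}q^\ast\|>P^6$. The conditional probability of moving on is then at most $2P^{-5}\sqrt d\le P^{-4}$. The matrix $S$ only increases. By a union bound, with probability at least $1-P^{-2}$ the final matrix satisfies
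$$\|S^{-1/2}(g-g_i)\|\le P^6\quad\text{for all }i,\ x\in w+PB,\ g\in\partial f_i(x).\tag{16}$$

**The stored vectors span.** Let $\|c\|\le1/P$. By (ii), each of $c$ and $-c$ is an average of subgradients covered by (16). Averaging and subtracting gives $\|S^{-1/2}c\|\le P^6$. Therefore $S\succeq P^{-14}I$, and
$$\sum_jq_jq_j^\top=S-P^{-16}I\succeq P^{-16}I .$$
So every vector of norm at most $P^{-8}$ equals $\sum_jt_jq_j$ for some $t$ with $\|t\|_2\le1$. Since $44nd\le P^3$, the slopes of the aggregates (5) cover $\nabla a^0+P^{-11}B$.

Let $\theta=P^{-26}$. The hypothesis on $a$ says that $-\nabla a/\theta$ lies in this ball, so it equals some $\nabla a^t$. The aggregate $(a+\theta a^t)/(1+\theta)$ has slope exactly zero. Evaluating it at $w$ and using (15) gives (14). ∎

### C. Proof of Theorem III.3

Choose powers of two $p$ and $T$ such that $p=\Theta(\log\Gamma)$, with a sufficiently large constant, and $T$ is the least one for which (9) holds whenever $\chi\le384\kappa$. Since $\kappa\le\Gamma^4$, this is possible, with $T\le\Gamma^{O(1)}$ and
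$$nT=O\big(n+n^{2\nu/(1+3\nu)}\kappa^{2/(1+3\nu)}\big).$$
There are $O(\log^2\Gamma)$ pairs up to and including $(p,T)$, so their total cost is at most (7). It remains to show that this pair succeeds. All values of $s$ and $R$ below can be chosen in $\mathcal G$.

**Line 4.** In the first repetition, take $s\in(\Delta/6,\Delta/3]$ and $R\in[R',2R')$, where $R'=\max\{R_0,D(\Delta)\}$. Then $\chi\le24\kappa$, and Lemma A.1 gives $f(w)-f^\star\le\Delta/2$ for the new center.

Suppose that at a later repetition the error is $e\in(\epsilon/2,\Delta/2]$. Take $s\in(e/6,e/3]$ and $R\in[D(2e),2D(2e))$. Then $\chi\le48\kappa$, and the error is at least halved. Hence line 4 ends with $f(w)\le f^\star+\epsilon/2$.

**Line 5.** Take $R\in[D(\epsilon),2D(\epsilon))$ and put $r=\epsilon/(8R)$. On the sphere $\|x-w\|=R$ we have $f\ge f^\star+\epsilon$. If $\|c\|\le r$, the function $h=f-\langle c,\cdot-w\rangle$ therefore exceeds $h(w)$ on this sphere. It has a global minimizer $x_c\in w+RB$, and
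$$c\in\partial f(x_c),\qquad h^\star\ge f^\star-\epsilon/8 .$$
This gives hypothesis (ii) of Lemma A.2. Hypothesis (i) follows from Assumption III.2 and $\|w-x^0\|\le2\Gamma$.

**Line 6.** Use the same $R$, and $s\in(\epsilon/96,\epsilon/48]$, so that $\chi\le384\kappa$. We have $\|c_1\|\le2P^{-13}\le r$. If $\|c_k\|\le r$, Lemma A.1 gives
$$\|\nabla a_k-c_k\|\le r/2,\qquad a_k(w)\ge f^\star-\epsilon/4,$$
and hence $\|c_{k+1}\|\le r$.

Let $m=38p$ and $a=(1-2^{-m})^{-1}\sum_{k\le m}2^{-k}a_k$. The identities $2^{-k}\nabla a_k=2^{-k}c_k-2^{-k-1}c_{k+1}$ telescope, so
$$\|\nabla a-c_0\|\le2^{-m}r\le P^{-37}.$$
By Lemma A.2, $\hat f\ge f^\star-\epsilon/4-P^{-2}\ge f^\star-\epsilon/2$. Thus $\bar f-\hat f\le\epsilon$.

We relied on at most $39p$ calls of Solve and one call of Span. The failure probability is at most $39pT/P+P^{-2}\le\delta$. ∎

### D. Proof of Theorem III.4

The main step is to certify the minimum over a ball. After independent random shifts, the kinks of the losses near the computed point have total dimension $\tilde O(n+d)$. This resembles the Shapley–Folkman phenomenon [26], and we prove it by an entropy argument.

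The remaining problem is decomposable. We solve it by playing two approximations against each other, an idea due to [22]. We use Grünbaum's theorem [27]: a closed halfspace whose interior omits the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

**Lemma A.3.** *Let $h=\frac1n\sum_ih_i$ with each $h_i$ convex and 1-Lipschitz, and let $0<\beta\le1/4$. Use one run of an optimizer at accuracy $(\beta/nd)^{O(1)}$ and $O((n+d)\log^2(nd/\beta))$ further queries. With probability at least $0.64$, one obtains $\tilde x\in B$, its value $h(\tilde x)$, and an aggregate $b$ of $h$ such that*

$$\min_Bb\ge h(\tilde x)-13\beta .$$

*Proof.* Let $h^\star=\min_Bh$, and set
$$\eta=\frac\beta{200nd^2},\quad t=\frac\beta{2d},\quad\sigma=\frac{t\eta}{2d},\quad\rho=\frac{\sigma^2}{2td^2},\quad\epsilon'=\frac{\rho\eta}{2n}.$$

**Step 1: shift and optimize.** Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\beta B$. Run the optimizer on the losses $h_i(\cdot+\xi_i)$ at accuracy $\epsilon'$. Round its output to a point $\tilde x$ of a fixed $\epsilon'$-net of $B$ with at most $(3/\epsilon')^d$ points. Put $x_i=\tilde x+\xi_i$.

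The optimality condition for the shifted problem provides affine minorants $a_i^\star\le h_i$, with slopes $g_i^\star\in B$, such that the minimum of $\frac1n\sum_ia_i^\star(\cdot+\xi_i)$ over $B$ equals the shifted optimal value. The method does not know them.

If the optimizer succeeds, $\tilde x$ is $2\epsilon'$-optimal for the shifted problem. Since shifting changes each value by at most $\beta$, we get
$$0\le h_i(x_i)-a_i^\star(x_i)\le2n\epsilon',\qquad\min_B\frac1n\sum_ia_i^\star\ge h^\star-2\beta,\qquad h(\tilde x)\le h^\star+3\beta.\tag{17}$$

**Step 2: find subspaces.** For each $i$, query $x_i$ to obtain a slope $g_i$, and start with $E_i=\{0\}$. While $E_i\ne\mathbb R^d$, draw a uniform unit vector $u\in E_i^\perp$ and obtain slopes $g^\pm$ at $x_i\pm\rho u$. If one of the vectors $g^\pm-g_i$ is at distance more than $\eta$ from $E_i$, extend $E_i$ by that vector. Otherwise stop. Let $k_i$ be the final dimension.

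When a test stops, the first inequality of (17) and convexity give
$$\pm\langle g_i^\star-g_i,u\rangle\le\pm\langle g^\pm-g_i,u\rangle+2n\epsilon'/\rho\le2\eta .$$
If $\operatorname{dist}(g_i^\star-g_i,E_i)>\beta$, this has conditional probability at most $2\eta\sqrt d/\beta\le1/(100nd)$. There are at most $nd$ tests. So if the optimizer succeeds, then except with probability $1/100$,
$$\operatorname{dist}(g_i^\star,\ g_i+E_i)\le\beta\quad\text{for all }i.\tag{18}$$

**Step 3: bound the dimensions.** Write $\operatorname{ent}$ for differential entropy and $I$ for mutual information. We claim, without conditioning on success, that
$$(\ln2)\,\mathbb Ek_i\le I(\xi_i;\tilde x)+2.\tag{19}$$

Fix $i$, and let $q_1,\dots,q_{k_i}$ be the vectors added to $E_i$. For the analysis only, draw independent uniform bits $\omega_j\in\{0,1\}$ and a uniform point $Z\in\sigma B$. Put
$$g=g_i+\frac1d\sum_{j\le k_i}\omega_jq_j,\qquad W=\xi_i+tg+Z .$$
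We need three estimates.

First, condition on everything except $\omega$ and $Z$. The $2^{k_i}$ values of $tg$ are more than $t\eta/d=2\sigma$ apart, as one sees from the largest index at which two bit strings differ. So $W$ is uniform on $2^{k_i}$ disjoint balls. Conditioning does not increase entropy, and therefore
$$\operatorname{ent}(W\mid\xi_i,\tilde x)\ge\operatorname{ent}(Z)+(\ln2)\,\mathbb Ek_i .$$

Second, $g$ is a convex combination of subgradients, so $\|g\|\le1$. Hence $\|W\|\le\beta(1+1/d)$, and
$$\operatorname{ent}(W\mid\tilde x)\le\operatorname{ent}(\xi_i)+1 .$$

Third, those subgradients were taken within $\rho$ of $x_i$. Thus $h_i(z)\ge h_i(x_i)+\langle g,z-x_i\rangle-2\rho$ for all $z$. Let $\pi$ be the proximal map of $th_i$, and take $z=\pi(x_i+tg)$. Then $g+(x_i-z)/t\in\partial h_i(z)$. Adding the two subgradient inequalities gives
$$\|x_i-z\|\le\sqrt{2\rho t}=\sigma/d .$$
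As $\pi$ is nonexpansive, $\xi_i$ lies within $\sigma(1+1/d)$ of $\pi(\tilde x+W)-\tilde x$. It follows that
$$\operatorname{ent}(\xi_i\mid W,\tilde x)\le\operatorname{ent}(Z)+1 .$$

The variable $\tilde x$ takes finitely many values, and the conditional joint densities of $(\xi_i,W)$ are bounded and compactly supported. All these entropies are therefore finite. Substituting the three estimates into the chain rule
$$\operatorname{ent}(\xi_i\mid\tilde x)+\operatorname{ent}(W\mid\xi_i,\tilde x)=\operatorname{ent}(W\mid\tilde x)+\operatorname{ent}(\xi_i\mid W,\tilde x)$$
proves (19).

Because the shifts are independent,
$$\sum_iI(\xi_i;\tilde x)\le I(\xi_1,\dots,\xi_n;\tilde x)\le d\ln(3/\epsilon').$$
By Markov's inequality, except with probability $1/100$,
$$\sum_ik_i=O\big(n+d\log(nd/\beta)\big).\tag{20}$$

**Step 4: cut one of two bodies.** Assume (17), (18) and (20). Make passes at $0$ and at $\tilde x$. Set $\Lambda=h(\tilde x)-11\beta$, so that $\Lambda\le h^\star-8\beta$. Let $m_i$ be the current maximum of the tangents of $h_i$, and let $M=\frac1n\sum_im_i$. The first body is
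$$\mathcal P=\Big\{(x,y)\in B\times\mathbb R^n:\ y_i\ge m_i(x)\ \ \forall i,\quad\frac1n\sum_iy_i\le\Lambda\Big\}.$$

The second body $\mathcal Q$ consists of tuples $(a_1,\dots,a_n)$ of affine functions, and has dimension $\sum_i(k_i+1)$. Initially it is defined by
$$\nabla a_i\in g_i+(E_i\cap3B),\qquad|a_i(0)-h_i(0)|\le6,\qquad\min_B\frac1n\sum_ia_i\ge\Lambda .$$

While $\min_BM\le\Lambda-2\beta$, compute the centroids $(\bar x,\bar y)$ of $\mathcal P$ and $(\bar a_i)$ of $\mathcal Q$. Since $\sum_i\bar a_i(\bar x)\ge n\Lambda\ge\sum_i\bar y_i$, some index $i$ has $\bar a_i(\bar x)\ge\bar y_i$. Query $(i,\bar x)$.

- If $h_i(\bar x)\ge\bar y_i$, the new tangent cuts $\mathcal P$ through or beyond its centroid.
- Otherwise $h_i(\bar x)<\bar a_i(\bar x)$. Add the constraint $a_i(\bar x)\le h_i(\bar x)$ to $\mathcal Q$, which cuts off its centroid.

Each query thus reduces one of the two volumes by a constant factor. We now bound both volumes from below.

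On $B$ we have $m_i\ge h_i(0)-1$, and $\Lambda\le h(0)$. So initially $\operatorname{vol}\mathcal P\le\operatorname{vol}(B)\,n^n/n!$. While the loop continues, some $x'\in B$ has $M(x')\le\Lambda-2\beta$. Then $M\le\Lambda-\beta$ on $(1-\beta/2)x'+(\beta/2)B$, and
$$\operatorname{vol}\mathcal P\ge(\beta/2)^d\operatorname{vol}(B)\,(n\beta)^n/n!.$$

For $\mathcal Q$, consider tuples in which $\nabla a_i\in g_i+E_i$ is within $\beta$ of the projection of $g_i^\star$ onto $g_i+E_i$, and $a_i(0)$ is within $\beta$ of $a_i^\star(0)-3\beta$. By (18), such tuples satisfy
$$a_i^\star-6\beta\le a_i\le a_i^\star\le h_i\quad\text{on }B .$$
They belong to the initial $\mathcal Q$, by (17) and its consequence $h_i(0)-5\le a_i^\star(0)\le h_i(0)$. They are never removed. Their volume is at least $(\beta/6)^{\sum_i(k_i+1)}$ times the initial volume.

Hence the loop ends after $O((n+d+\sum_ik_i)\log(1/\beta))$ queries, with $\min_BM>h(\tilde x)-13\beta$. By the minimax theorem, some aggregate $b$ has $\min_Bb=\min_BM$.

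We abort if a body has volume zero or the query budget is exceeded. The success probability is at least $2/3-2/100\ge0.64$. ∎

*Proof of Theorem III.4.* Replace $f$ by $f(2\,\cdot)/4$ and rename $\epsilon/4$ as $\epsilon$. The losses are now $\frac12$-Lipschitz, and $\{f\le f^\star+\epsilon\}\subseteq\frac12B$.

Let $\|c\|\le\epsilon/4$ and $h=f-\langle c,\cdot\rangle$. On the boundary of $\frac12B$ we have $h\ge f^\star+7\epsilon/8$, while $h\le f^\star+\epsilon/8$ on $\mathcal X^\star$. So $h$ has a global minimizer $x_c\in\frac12B$, with $c\in\partial f(x_c)$ and $|h^\star-f^\star|\le\epsilon/8$.

Let $P$ be the least power of two that is at least $\max\{256,n,d,4/\epsilon\}$. The hypotheses of Lemma A.2 hold at $w=0$. Run $\mathrm{Span}(0)$, and apply Lemma A.3 to $h_i=f_i-\langle c_0,\cdot\rangle$ with $\beta=P^{-38}$. Both steps succeed with probability at least $1/2$. In that case
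$$b(0)-\|\nabla b\|\ge h(\tilde x)-13\beta\ge h^\star-13\beta,\qquad b(0)-\tfrac12\|\nabla b\|\le b(x_{c_0})\le h^\star .$$
Hence $\|\nabla b\|\le26\beta\le P^{-37}$ and $h(\tilde x)\le h^\star+13\beta$.

Applying (14) to $a=b+\langle c_0,\cdot\rangle$ gives
$$\hat f\ge f^\star-\epsilon/8-13\beta-P^{-2}.$$
Also $\bar f\le f(\tilde x)\le f^\star+3\epsilon/8+13\beta$. Thus $\bar f-\hat f\le\epsilon$. This event is observable, so repeating until it occurs proves the upper bound in (8).

For the lower bound, take 1-Lipschitz losses and add $2(\|x\|-1)_+$ to each of them. The new average $F$ satisfies
$$F(x)\ge f(\operatorname{proj}_Bx)+(\|x\|-1)_+ .$$
So $\min F=\min_Bf$, and the $6\epsilon$-optimal points of $F$ lie in $2B$. The rescaled function $F(2\,\cdot)/6$ is an instance of $\mathrm{Cert}(n,d,\epsilon)$. Stop a certifying method at three times its expected cost, undo the scaling, and project its best point onto $B$. By Markov's inequality, the result is a $6\epsilon$-minimizer with probability at least $2/3$. ∎

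### E. Proof of Theorem III.5

**Part (a).** Let $Q$ be a matrix from the Gaussian orthogonal ensemble, conditioned on $I\preceq Q\preceq2I$. Let $e$ be a fixed unit vector, and take every loss to be
$$f_i(x)=\sqrt{2+\tfrac12x^\top Qx-\langle e,x\rangle}.$$
This equals $(c+\frac12\|x-Q^{-1}e\|_Q^2)^{1/2}$ for some $c\in[3/2,2]$. It is convex, and its gradient, its Hessian, $R_0$ for $x^0=0$, and $D(1)$ are bounded by absolute constants. The assumptions and the bound on $\kappa$ follow.

A finite level requires a tangent of every loss. Each slope is a positive multiple of $Qx-e$. So a finite level also requires $e\in QX$, where $X$ is the span of the queried points.

Strengthen the oracle so that it returns $Qx$, and consider first the unconditioned ensemble. By rotation invariance, given the answers so far, the compression of $Q$ to $X^\perp$ is again Gaussian. The answer in a new direction therefore has a fixed component in $X$ and a nondegenerate Gaussian component in $X^\perp$.

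The compression of $Q$ to $X$ is almost surely nonsingular, so $X^\perp$ is a complement of $QX$. The new answer thus has a density in the quotient $\mathbb R^d/QX$. If this quotient has dimension at least two and $e\notin QX$, then almost surely $e$ stays outside the enlarged space.

By induction, $e\notin QX$ almost surely as long as $\dim X\le d-1$. Conditioning on an event of positive probability preserves this conclusion. Fubini's theorem then gives a fixed instance.

**Part (b).** We distribute a chain of constraints among the losses, as in finite-sum lower bounds [6]. Later links are concealed by a convex body, adapting the wall idea of [28].

Put $T=\lfloor\sqrt{K/(512n)}\rfloor$, $\theta=1/(2T)$, $\tau=2\theta^2$ and $\mu=1/(32nT^2)$. Draw a uniform orthonormal frame $v_1,\dots,v_T$ and independent uniform indices $i_1,\dots,i_T$. Define the *links*
$$L_1=\{x:\langle v_1,x\rangle\ge2T\tau\},\qquad L_t=\{x:\langle v_{t-1}-v_t,x\rangle\le\tau\}\quad(t\ge2).$$
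Set
$$K_i^k=\operatorname{conv}\big(\theta B\cup\{\pm v_1,\dots,\pm v_k\}\big)\cap\bigcap_{t\le k,\ i_t=i}L_t,$$
$$f_i(x)=\tfrac12\operatorname{dist}^2(x,K_i^T)+\tfrac\mu2\|x\|^2 .$$

These losses are 2-smooth and $\mu$-strongly convex. For $\Delta=\max\{\epsilon,\mu R_0^2\}$ we get $\kappa\le16/\mu\le K$. The point $\tau\sum_{t\le k}(2T+1-t)v_t$ belongs to every $K_i^k$. Taking $k=T$ shows that
$$f^\star\le2\mu T^3\tau^2=\frac{T\tau^2}{16n}.\tag{21}$$

*A simulated oracle.* Keep a counter $k$, initially zero. On a query $(i,x)$, increase $k$ as long as $k<T$ and $i_{k+1}=i$. Then answer using $K_i^k$ in place of $K_i^T$. Write $x^\perp$ for the component of $x$ orthogonal to $v_1,\dots,v_k$. Call the query *flat* if $|\langle v_t,x\rangle|\le\theta\|x^\perp\|$ for all $t>k$.

We show that the answer to a flat query is correct. Let $z$ be the projection of $x$ onto $K_i^k$. By symmetry $z^\perp$ is a multiple of $x^\perp$, and $\|z^\perp\|\le\theta$. So $|\langle v_t,z\rangle|\le\tau/2$ for $t>k$, and $z$ satisfies every link with $t\ge k+2$. Link $k+1$ does not belong to loss $i$. Hence $z\in K_i^T$.

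Now take $y\in K_i^T$. In a convex representation of $y$, replace each vertex $\pm v_t$ with $t>k$ by the vector of length $\theta$ along $(x-z)^\perp$, or by zero if that component vanishes. The resulting point $y'$ has the same coordinates along $v_1,\dots,v_k$, so $y'\in K_i^k$. Flatness gives
$$\langle x-z,y-z\rangle\le\langle x-z,y'-z\rangle\le0 .$$
Thus $z$ is also the projection of $x$ onto $K_i^T$.

*Probability estimates.* Let $N=\lceil nT/64\rceil$. In the simulation, each $v_t$ with $t>k$ is conditionally uniform on the unit sphere orthogonal to $v_1,\dots,v_k$. We have $\theta^2\ge16\ln(nd)/d$ and $T\le d/2$. By concentration on the sphere, the first $N$ queries are all flat except with probability
$$2NTe^{-d\theta^2/4}\le2nT^2(nd)^{-4}\le1/21 .$$

Stage $t$ compares successive query indices with $i_t$, beginning with the query that ended the previous stage. Until the first match, these indices do not depend on $i_t$. The stage therefore ends within $n/4$ comparisons with probability at most $1/4$.

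By Markov's inequality, with probability at least $5/7$ more than $T/8$ stages last longer than this. Each of them consumes more than $n/4-1\ge n/8$ new queries. So with probability at least $2/3$, the first $N$ queries are flat and have $k<T$, and the real and simulated runs agree.

*Such queries are suboptimal.* Let $x$ be flat with $k<T$, and put $r=\min_i\operatorname{dist}(x,K_i^T)$. If $r\ge T\tau$, then $f(x)\ge T^2\tau^2/2$.

Suppose instead that $r<T\tau$. By flatness, the support function of every $K_i^T$ in the direction of $x^\perp$ is at most $\theta$. Hence $\|x^\perp\|\le\theta+r$, and $\langle v_T,x\rangle\le\theta(\theta+T\tau)=\tau$.

Let $\gamma_t\ge0$ be the violation at $x$ of the inequality defining $L_t$. Adding these inequalities gives $\sum_t\gamma_t\ge T\tau$, so $\sum_t\gamma_t^2\ge T\tau^2$. The matrix of link normals has norm at most 2, and thus
$$\operatorname{dist}^2(x,K_i^T)\ge\frac14\sum_{t:\,i_t=i}\gamma_t^2 .$$

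In both cases $f(x)\ge T\tau^2/(8n)$. By (21), none of the first $N=\Omega(\sqrt{nK})$ queried points is $\epsilon$-optimal for $\epsilon=T\tau^2/(32n)$. Averaging over the random instance gives a fixed instance with the stated property. ∎
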